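\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Aut}{Aut}

\title{Expected Motif Counts by Rounding Link Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When links are conditionally independent, the mean of a motif count can be
obtained by counting the motif in the matrix of link probabilities. This note
proves the identity in a few lines by rounding the probabilities to 0 or 1,
where nothing is left to check. The argument also identifies all statistics
with this property, and it supplies a correction that is necessary when a
motif instance may repeat a node.
\end{abstract}

\section{Introduction and Problem Statement}

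Fix a set $V$ of $N\geq 1$ nodes. We identify a \textbf{graph} with its
adjacency matrix $A\in\{0,1\}^{V\times V}$, so links are directed and loops
are allowed. A \textbf{weighted graph} is a matrix $W\in[0,1]^{V\times V}$.
It defines a random graph $A$ that contains each link $(u,v)$ independently
with probability $W[u,v]$. A real function $f$ of weighted graphs obeys the
\textbf{plug-in rule} if
\begin{equation}\label{eq:plugin}
E[f(A)]=f(W)\qquad\text{for every }W.
\end{equation}

\emph{Our task is to prove the plug-in rule for motif counts as simply as
possible.} This is the main result of Schulte~\cite[Proposition~1]{schulte}.
The argument given here has two steps.
\begin{enumerate}
\item The error in~\eqref{eq:plugin} is affine in each weight, so it is worst
when all weights are 0 or 1.
\item With such weights the graph is not random, so there is no error.
\end{enumerate}

The statement needs one clarification. Motif instances usually consist of
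distinct nodes, and the independence step in~\cite{schulte} requires this.
The count printed there, however, ranges over all node tuples. Read that way,
the identity is false for every motif with at least two nodes
(Proposition~\ref{prop:limits}). Our proof covers both readings, for every
motif, graph size and choice of link probabilities. It gives the claimed
identity for distinct nodes, and the correct formula for all tuples.

Earlier proofs compute the mean one tuple at a time. Schulte introduces a
random variable for each cell of the motif, finds its mean by cases, and moves
the expectation through a sum and a product. The shortest derivation we know
is that of Birmel\'e~\cite[Section~3]{birmele}, who had already obtained the
formula for distinct nodes: he writes down the probability that a tuple
matches, using independence, and adds these probabilities. Lov\'asz and
Szegedy~\cite[Lemma~2.4(a)]{ls} treat non-induced copies in the same way.

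The proof below omits this computation. It finds no match probability, and it
neither factors an expectation nor exchanges one with a sum. All it needs to
know about the count is that no term contains a weight twice. It is shorter
than Schulte's proof. Birmel\'e's derivation occupies only two displayed
lines, and we do not improve on its length; relative to his, the
simplification lies in what the proof uses.

The underlying principle is not new. That a function affine in each variable
is determined by its values at the corners of the cube is the basis of Owen's
multilinear extension of a game~\cite{owen}, and moving one variable at a time
to an endpoint is a standard way to handle such functions. Deleting repeated
factors is also a known device, used for example in probabilistic
databases~\cite{feng}. We apply these ideas to motif counts and prove
everything that we use.

\section{Mixture Distributions over Graphs}

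With the convention $0^0=1$, a weighted graph $W$ generates the graph $A$ with
probability
\begin{equation}\label{eq:model}
P(A\mid W)=\prod_{u,v\in V}W[u,v]^{A[u,v]}\,(1-W[u,v])^{1-A[u,v]}.
\end{equation}
A \textbf{mixture model} draws a latent value $\bz$ from a prior $p$, decodes
it into a weighted graph $W_{\bz}$, and then draws $A$ from
$P(\cdot\mid W_{\bz})$. We call $W_{\bz}$ the \textbf{expected graph}; it is
written $\tilde G_{\bz}$ in~\cite{schulte}. For any statistic $f$,
\[
E[f\mid\bz]=\sum_A P(A\mid W_{\bz})f(A),
\qquad
E[f]=\int E[f\mid\bz]\,p(\bz)\,d\bz .
\]
It therefore suffices to treat one latent value at a time.

\section{Motifs}

A \textbf{motif} $\mu$ of arity $k\geq1$ is given by a matrix
$M\in\{0,1\}^{k\times k}$. For a tuple $\bv=(v_1,\ldots,v_k)\in V^k$, put
\begin{equation}\label{eq:product}
\mu(W,\bv)=\prod_{i,j=1}^{k}W[v_i,v_j]^{M[i,j]}\,(1-W[v_i,v_j])^{1-M[i,j]}.
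\end{equation}
In a graph $A$, this product is 1 if $\bv$ \textbf{matches} the motif, meaning
that $A[v_i,v_j]=M[i,j]$ for all $i,j$. Otherwise it is 0. The
\textbf{motif count} and the \textbf{all-tuples count} are, respectively,
\[
\phi_\mu(W)=\sum_{\substack{\bv\in V^k\\ v_1,\ldots,v_k\text{ distinct}}}
\mu(W,\bv),
\qquad
\psi_\mu(W)=\sum_{\bv\in V^k}\mu(W,\bv).
\]

If the nodes of $\bv$ are distinct, the factors of~\eqref{eq:product} refer to
distinct links. If a node repeats, the weight $x$ of one link can occur in
several factors. The \textbf{reduced count} $\psi^\circ_\mu$ is obtained from
$\psi_\mu$ by rewriting each product with the rules
\[
x\cdot x\to x,\qquad (1-x)(1-x)\to 1-x,\qquad x(1-x)\to 0 .
\]
That is, we discard every tuple that requires some link to be both present and
absent, and keep one factor per link in the remaining products. The rules are
identities for $x\in\{0,1\}$, so
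\begin{equation}\label{eq:same}
\psi^\circ_\mu(A)=\psi_\mu(A)\qquad\text{for every graph }A.
\end{equation}

\section{Expected Motif Counts in Mixture Models}

Both counts have a mean that can be read off the expected graph. The proofs
for this section are at the end of the note.

\begin{proposition}\label{prop:main}
Every motif $\mu$ and latent value $\bz$ satisfy
\[
E[\phi_\mu\mid\bz]=\phi_\mu(W_{\bz})
\qquad\text{and}\qquad
E[\psi_\mu\mid\bz]=\psi^\circ_\mu(W_{\bz}).
\]
\end{proposition}

To see why the second formula needs the reduction, take the example motif
of~\cite{schulte}, which has $k=3$, $M[1,2]=M[2,1]=1$, and all other entries
0. Let $N=3$, and let $W_{\bz}$ be 0 on the diagonal and $1/2$ elsewhere. The
six tuples of distinct nodes contribute $1/64$ each to $\psi_\mu(W_{\bz})$,
and tuples with $v_1=v_2$ contribute 0. The twelve tuples $(a,b,a)$ and
$(a,b,b)$ with $a\neq b$ match in no graph, yet they contribute $1/16$ each.
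Thus
\[
E[\psi_\mu\mid\bz]=\frac{3}{32},
\qquad\text{whereas}\qquad
\psi_\mu(W_{\bz})=\frac{27}{32}.
\]

The following result gives the exact scope of the plug-in rule. It is not used
in proving Proposition~\ref{prop:main}. Call $f$ \textbf{multi-affine} if it
has the form $a+bx$ in each weight $x$ when the other weights are held fixed.

\begin{proposition}\label{prop:limits}\leavevmode
\begin{enumerate}
\item A function obeys the plug-in rule if and only if it is multi-affine.
\item Let $\mu$ have arity $k\geq2$, and let all entries of $W_{\bz}$ equal
$t$. Then $E[\psi_\mu\mid\bz]=\psi_\mu(W_{\bz})$ for at most $k^2$ values of
$t\in[0,1]$.
\end{enumerate}
\end{proposition}

\paragraph{Matrix View} Part 1 decides whether a matrix formula may be applied
to the expected graph. For instance, a term $W[u,v]W[v,w]W[w,u]$ of $\tr(W^3)$
repeats a link only if $u=v=w$. Reducing those terms gives
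\[
E[\tr(A^3)\mid\bz]
=\tr(W_{\bz}^3)+\sum_{u\in V}\bigl(W_{\bz}[u,u]-W_{\bz}[u,u]^3\bigr).
\]
The last sum vanishes in models without loops.

\paragraph{Undirected Graphs} For symmetric $A$, $W$ and $M$, regard each
unordered pair as one link with one weight, and take the products
\eqref{eq:model} and~\eqref{eq:product} over unordered pairs.
Proposition~\ref{prop:main} and its proof then hold word for word.

\section{Ordered and Unordered Motifs}

Let $\overline\phi_\mu(A)$ count the $k$-element subsets of $V$ that have a
matching ordering. Let $\Aut(\mu)$ count the \textbf{automorphisms} of the
motif, that is, the permutations $\pi$ with $M[\pi(i),\pi(j)]=M[i,j]$ for all
$i,j$. The relation between the ordered and unordered counts is stated
in~\cite{schulte} as Conjecture~1. For distinct nodes it is a standard fact,
recorded by Birmel\'e~\cite[Equation~(2.1)]{birmele}. We include the argument
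for completeness.

\begin{proposition}
Every graph $A$ satisfies $\phi_\mu(A)=\Aut(\mu)\,\overline\phi_\mu(A)$.
Consequently
$E[\overline\phi_\mu\mid\bz]=\phi_\mu(W_{\bz})/\Aut(\mu)$.
\end{proposition}

\begin{proof}
Let $\bv$ be a matching ordering of a $k$-element set. For any permutation
$\pi$ we have $A[v_{\pi(i)},v_{\pi(j)}]=M[\pi(i),\pi(j)]$, so
$(v_{\pi(1)},\ldots,v_{\pi(k)})$ matches exactly when $\pi$ is an
automorphism. Each set counted by $\overline\phi_\mu$ thus has $\Aut(\mu)$
matching orderings. Now take expectations and apply
Proposition~\ref{prop:main}.
\end{proof}

Distinctness matters here too. For the two-node motif without links, counted
in the two-node graph without links, $\psi_\mu=4$ while
$\Aut(\mu)\,\overline\phi_\mu=2$.

\section{Conclusion}

The mean motif count and the motif count of the expected graph are both affine
in each link probability. They coincide on deterministic graphs, and therefore
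everywhere. The multi-affine statistics are exactly those whose means can
always be found in this way. Counts that allow repeated nodes become
multi-affine after contradictory tuples and repeated factors are removed.

\section*{Proof of Proposition~\ref{prop:main}}

\begin{proof}
By~\eqref{eq:same}, it suffices to show for $f=\phi_\mu$ and for
$f=\psi^\circ_\mu$ that
\[
D(W)=\sum_A P(A\mid W)f(A)-f(W)
\]
vanishes. No product in $P(A\mid W)$ or $f(W)$ uses a link twice, so $D$ is
affine in each weight. An affine function on $[0,1]$ is largest in absolute
value at an endpoint, so we can move the weights to 0 or 1, one after another,
without decreasing $|D|$. For the resulting graph $B$, the probability
$P(A\mid B)$ is 1 if $A=B$ and 0 otherwise. Hence
\[
|D(W)|\leq|D(B)|=|f(B)-f(B)|=0. \qedhere
\]
\end{proof}

\section*{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
(1) The preceding proof applies to every multi-affine $f$. Conversely, the
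plug-in rule expresses $f(W)$ as a linear combination of the functions
$P(A\mid W)$, each of which is multi-affine.

(2) By Proposition~\ref{prop:main}, equality holds exactly at the roots of
$\psi_\mu(W_{\bz})-\psi^\circ_\mu(W_{\bz})$, a polynomial in $t$. Tuples of
distinct nodes contribute nothing to it. Let $m$ be the number of ones in $M$.
A tuple with $v_i=v_j$ for some $i\neq j$ contributes $t^m(1-t)^{k^2-m}$ minus
its reduced product. The reduced product is zero or has degree below $k^2$,
because the cells $(i,i)$ and $(j,j)$ refer to the same link. Every such tuple
therefore adds $(-1)^{k^2-m}$ to the coefficient of $t^{k^2}$. There is at
least one such tuple since $k\geq2$, so the polynomial has degree exactly
$k^2$.
\end{proof}

\end{document}
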